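\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\begin{document}
\title{The Exact Cost of Euclidean Covariates in Growing-dimensional Partially Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially functional linear model with $n$ observations and $p<n$ unrestricted Euclidean coefficients, we ask what the Euclidean covariates cost when the target is a slope function in a reproducing kernel Hilbert space. If the two predictors are independent, each covariate costs exactly one observation. Whenever $n-p\to\infty$, and whatever the law of the covariates, the minimax prediction risk of the slope is asymptotic to Pinsker's bound for the sample size $n-p$. Penalized least squares attains this rate in a non-asymptotic bound, and its Euclidean part behaves as if the slope were known. Thus the trade-off between $p$ and the effective dimension suggested by Zhang and Lei does not occur in their model. It does occur if the functional predictor is only assumed to have conditional mean zero given the covariates. In that case we find the exact worst-case risk for all $p=o(n)$. The covariates have no first-order cost until $p$ reaches an explicit critical value, and beyond it they create a bias that no estimator can remove.
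\end{abstract}

\section{Introduction}\label{sec-1}

Regression on a curve is a basic problem of functional data analysis. When the slope function lies in a reproducing kernel Hilbert space (RKHS), \cite{cai2012minimax} showed that the optimal prediction rate is determined by the sandwich operator formed from the kernel and the covariance function. \cite{tong2018analysis} gave non-asymptotic bounds in terms of the effective dimension of this operator.

Curves are usually recorded together with scalar covariates. This leads to the partially functional linear model (PFLM) of \cite{shin2009partial},
\begin{equation}\label{model}
Z=\bm X^{T}\ba_0+\int_{\mathcal T}Y(t)\beta_0(t)\,\mathrm dt+\varepsilon,\qquad \bm X\in\mathbb R^p .
\end{equation}
\cite{zhang2020non} study \eqref{model} with $\bm X$ independent of $Y$, with $p$ growing, and with a penalty on the slope only. Under an effective dimension of order $\lambda^{-\theta}$, their bounds for both parts of the model require $n\gtrsim p^{2(1+\theta)/\theta}$. They obtain prediction consistency for $p^7\log^6p=o(n)$ and $\theta>2/5$, and they read this as a trade-off between the number of covariates and the effective dimension.

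Often the effect of the curve is the object of interest, and $\bm X$ is included only for adjustment. Then it does not matter whether $\ba_0$ can be estimated well. We therefore ask:
\begin{center}
\emph{How much of the sample does the slope function lose to $p$ Euclidean covariates?}
\end{center}
For a Gaussian curve independent of $\bm X$, rotation invariance shows that projecting out the covariates leaves $n-p$ independent observations. For other curves, including the bounded ones of \cite{zhang2020non}, the projected observations are dependent, and their law depends on the design matrix.

Existing results do not answer this question. \cite{shin2009partial} and \cite{cui2020partially} keep $p$ fixed. \cite{kong2016partially}, \cite{wang2020functional} and \cite{lv2021kernel} allow large $p$, but assume that $\ba_0$ is sparse. \cite{takhanov2026conditional} analyze kernel ridge regression with $p$ unpenalized features, and their bounds contain a term of order $p/n$. Two works are closer in aim. \cite{wahl2014theory} gives conditions under which a large nuisance component has no first-order effect on a non-parametric estimator. \cite{cattaneo2018inference} allow the number of nuisance covariates to be proportional to $n$, for a target of fixed dimension. We know of no earlier result that determines the cost for a functional target once that cost is not negligible.

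Our contributions are the following.
\begin{itemize}
\item Under independence, penalized least squares estimates the slope at the rate $(n-p)^{-1/(1+\theta)}$ for every $\theta\in(0,1]$ (Theorem \ref{thm-1}). No moment or eigenvalue condition is placed on $\bm X$, and $p/n$ may tend to one. We also obtain the asymptotic normality of the Euclidean part, which \cite{zhang2020non} left open (Corollary \ref{cor-2}).

\item Under independence and polynomial eigenvalue decay, the minimax risk of the slope is Pinsker's bound for $n-p$ observations, including the constant. The exact minimax constant of the whole excess prediction risk follows (Theorem \ref{thm-3}).

\item If only $\E(Y|\bm X)=0$ is assumed, a trade-off does appear, and we determine it exactly (Theorem \ref{thm-4}). The worst-case risk is the value of Pinsker's bias--variance problem with the regularization level forced to stay above a floor determined by $p/n$. In the basic case, the floor becomes active when $p$ reaches an explicit multiple of the effective dimension. The optimal estimator combines two spectral filters through the leverage scores of the covariates (Theorem \ref{thm-2}).
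\end{itemize}

Several ingredients are borrowed. The optimal filter and the Gaussian prior are those of \cite{pinsker1980optimal}, and \cite{meister2011asymptotic} obtained sharp constants for functional linear regression without covariates. The exact risk of the purely Euclidean model is due to \cite{mourtada2022exact}. Treating the diagonal of the hat matrix separately goes back at least to \cite{angrist1999jackknife}. Our concentration bound combines the argument of \cite{rudelson1999random} with the iterated Khintchine inequality of \cite{haagerup1993bounded}.

Section \ref{sec-2} fixes the notation. Section \ref{sec-3} states the upper bounds, and Section \ref{sec-4} the matching lower bounds. The proofs are in Section \ref{sec-5}, with auxiliary results in Section \ref{sec-6}. Section \ref{sec-7} concludes.

\section{Preliminaries}\label{sec-2}
\subsection{Notations and Definitions}

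We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$ and of Euclidean spaces, and put $(a\otimes b)f=\ip bf a$. The operator norm is $\op\cdot$ and the Schatten norm of order $2q$ is $\|\cdot\|_{2q}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $a_n\sim b_n$ means that $a_n/b_n\to1$.

Let $Y$ be centered with $\E\|Y\|^2<\infty$ and covariance operator $L_C$. Let $L_K$ be the integral operator of the reproducing kernel, assumed injective. Every $\beta_0$ in the RKHS is of the form $L_K^{1/2}f_0$ with $\|f_0\|=\|\beta_0\|_K$. With $\xi:=L_K^{1/2}Y$, the model becomes
\[
Z=\bm X^T\ba_0+\ip{\xi}{f_0}+\varepsilon .
\]
The sandwich operator is $T:=L_K^{1/2}L_CL_K^{1/2}=\E(\xi\otimes\xi)$. Its positive eigenvalues are $\tau_1\ge\tau_2\ge\cdots$, with orthonormal eigenfunctions $\varphi_k$. Its effective dimension is $D(\lambda):=\Tr((T+\lambda I)^{-1}T)$. The \emph{slope loss} is
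\[
\Loss(f):=\|T^{1/2}(f-f_0)\|^2 .
\]
If $\bm X$ and $Y$ are uncorrelated and $D_X:=\E(\bm X\bm X^T)$ exists, the excess prediction risk of $(\ba,f)$ is
\[
\mathcal E(\ba,f)=\|D_X^{1/2}(\ba-\ba_0)\|^2+\Loss(f).
\]

\subsection{The Penalized Least Squares after Partialling Out}

The data are $n$ independent copies $(Z_i,\bm X_i,Y_i)$ of $(Z,\bm X,Y)$. Let $\bm Z$ and $\bm\varepsilon$ be the vectors of responses and errors, let $\XX$ be the $n\times p$ design matrix, and let $\Xi f:=(\ip{\xi_i}f)_{i\le n}$.

\begin{ass}\label{ass-1}
$p<n$, and $\XX$ has rank $p$ almost surely.
\end{ass}

The matrix $Q:=I-\XX(\XX^T\XX)^{-1}\XX^T$ is an orthogonal projection of rank $n-p$. The leverage scores $h_i:=1-Q_{ii}$ lie in $[0,1]$ and sum to $p$. The penalized least squares estimator minimizes $n^{-1}\|\bm Z-\XX\ba-\Xi f\|^2+\lambda_n\|f\|^2$. Minimizing first over $\ba$ gives
\begin{equation}\label{pls}
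\hat f_n=(\Xi^*Q\Xi+n\lambda_nI)^{-1}\Xi^*Q\bm Z,\qquad
\hat\ba_n=(\XX^T\XX)^{-1}\XX^T(\bm Z-\Xi\hat f_n).
\end{equation}
The analysis of \cite{zhang2020non} in effect treats $\Xi^*Q\Xi$ as a small perturbation of $\Xi^*\Xi$, which forces $p$ to be small. We study $\Xi^*Q\Xi=\sum_{i,j}Q_{ij}\,\xi_i\otimes\xi_j$ directly.

\section{The Analysis and Main Results}\label{sec-3}
\subsection{The Analysis}

\begin{ass}\label{ass-2}
For some $s\in[0,1)$ and $M>0$, we have $\xi=T^{s/2}\xi'$ with $\|\xi'\|\le M$ almost surely. In particular $\|\xi\|\le R:=M\tau_1^{s/2}$.
\end{ass}
\begin{ass}\label{ass-3}
$\E(\varepsilon|\bm X,Y)=0$ and $\E(\varepsilon^2|\bm X,Y)\le\sigma^2$.
\end{ass}
\begin{ass}\label{ass-4}
$\E(Y|\bm X)=0$.
\end{ass}
\begin{ass}\label{ass-5}
$\E(Y\otimes Y|\bm X)=L_C$.
\end{ass}

The condition $\|Y\|\le M_2$ of \cite{zhang2020non} implies Assumption \ref{ass-2} with $s=0$ and $M=\op{L_K^{1/2}}M_2$. Positive $s$ corresponds to the embedding condition of kernel regression \citep{fischer2020sobolev}. We include it because of the following case. If $L_K$ and $L_C$ share their eigenfunctions, with eigenvalues $k^{-2r_K}$ and $k^{-2r_C}$, then $L_K=T^s$ for $s=r_K/(r_K+r_C)$, and Assumption \ref{ass-2} says exactly that $\|Y\|\le M$.

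Independence of $\bm X$ and $Y$ implies Assumptions \ref{ass-4} and \ref{ass-5}. We treat two settings together. Each has a sample size $N$, a floor $\eta$ and a correction operator $\hV$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
 & Assumptions & $N$ & $\eta$ & $\hV$\\ \hline
Setting I & \ref{ass-1}--\ref{ass-5} & $n-p$ & $0$ & $0$\\
Setting II & \ref{ass-1}--\ref{ass-4} & $n$ & $(M^2p/n)^{1/(1-s)}$ & $n^{-1}\sum_ih_i\,\xi_i\otimes\xi_i$\\ \hline
\end{tabular}
\end{center}
In both settings, put
\[
\hT:=N^{-1}\Xi^*Q\Xi,\qquad g:=N^{-1}\Xi^*Q\bm\varepsilon,\qquad b:=N^{-1}\Xi^*Q\bm Z=\hT f_0+g .
\]
Given $\XX$, the $\xi_i$ are independent and centered, so $\E(\hT|\XX)=N^{-1}\sum_iQ_{ii}\E(\xi_i\otimes\xi_i|\XX)$. Writing $\E_*$ for the expectation given all predictors, we therefore have
\begin{equation}\label{basic}
\E_*g=0,\qquad \E_*(g\otimes g)\preceq\frac{\sigma^2}N\hT,\qquad \E\hT\preceq T .
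\end{equation}

The upper bounds rest on two lemmas, proved in Section \ref{sec-lem}. The condition in the first one involves the covariates only through $N$.

\begin{lemma}\label{lem-1}
Let $0<\lambda\le R^2$ and $\gamma,\delta\in(0,1)$ satisfy
\begin{equation}\label{size}
N\lambda\ge\Big(\frac{60R}\gamma\Big)^2\log^2\frac{4R^2}{\lambda\delta}.
\end{equation}
In either setting, with probability at least $1-\delta$,
\begin{equation}\label{good}
-\gamma(T+\lambda I)\preceq\hT+\hV-T\preceq\gamma(T+\lambda I).
\end{equation}
In Setting I the probability bound also holds conditionally on $\XX$.
\end{lemma}

\begin{lemma}\label{lem-2}
Suppose that \eqref{good} holds with $\lambda\ge\eta$ and $\gamma<1-s$, and put $c_\gamma:=s/(1-s-\gamma)$. Then
\begin{equation}\label{dom}
(1-s-\gamma)T\preceq\hT+(1-s+\gamma)\lambda I,
\end{equation}
and every bounded operator $B\succeq0$ satisfies
\begin{equation}\label{trace}
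\Tr(\hV B)\le\big\|B^{1/2}\big(c_\gamma\hT+(1+2c_\gamma\gamma)\lambda I\big)B^{1/2}\big\|_{\mathrm{op}}.
\end{equation}
\end{lemma}

\subsection{Main Results}

The first theorem is a non-asymptotic bound for the estimator \eqref{pls}.

\begin{theorem}\label{thm-1}
In either setting, let $\delta_1,\delta_2\in(0,1)$ and $\lambda:=n\lambda_n/N>0$. Suppose that $\eta\le\lambda\le R^2$ and that \eqref{size} holds with $\gamma=(1-s)/2$ and $\delta=\delta_1$. Then, with probability at least $1-\delta_1-\delta_2$,
\[
\Loss(\hat f_n)^{1/2}\le\|(T+\lambda I)^{1/2}(\hat f_n-f_0)\|
\le 2\|f_0\|\sqrt{\frac\lambda{1-s}}+\frac{4\sigma}{1-s}\sqrt{\frac{D(\lambda)}{N\delta_2}} .
\]
\end{theorem}

In asymptotic statements, $T,s,M,\sigma$ are fixed and $\|f_0\|$ is bounded, while $p$ and the law of the predictors may vary with $n$. Balancing the two terms gives the following rates.

\begin{corollary}\label{cor-1}
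Suppose that $D(\lambda)\le c\lambda^{-\theta}$ for some $\theta\in(0,1]$. Take $\lambda=\max\{\omega N^{-1/(1+\theta)},\eta\}$ with a fixed $\omega>0$. Then
\[
\Loss(\hat f_n)=
\begin{cases}
O_p\big((n-p)^{-\frac1{1+\theta}}\big)&\text{in Setting I, if }n-p\to\infty,\\[2pt]
O_p\big(n^{-\frac1{1+\theta}}+(p/n)^{\frac1{1-s}}\big)&\text{in Setting II, if }p=o(n).
\end{cases}
\]
\end{corollary}

In the other direction, the unknown slope costs the Euclidean part nothing to first order.

\begin{corollary}\label{cor-2}
Under the conditions of Corollary \ref{cor-1} in Setting I, let $\bm v\in\mathbb R^p\setminus\{0\}$ be any sequence of contrasts. Put $e_n^2:=\bm v^T(\XX^T\XX)^{-1}\bm v$ and $\bm a:=\XX(\XX^T\XX)^{-1}\bm v/e_n$. Then
\[
e_n^{-1}\bm v^T(\hat\ba_n-\ba_0)=\bm a^T\bm\varepsilon+O_p\big(\sqrt{\lambda D(\lambda)}\big)=\bm a^T\bm\varepsilon+o_p(1).
\]
Suppose also that $\varepsilon$ is independent of the predictors and has a fixed law with variance $\sigma^2$. If this law is Gaussian, or if $\max_i|a_i|\to0$ in probability, then the left side converges in law to $\mathcal N(0,\sigma^2)$.
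\end{corollary}

For exact constants we specify the spectrum and the parameter set.

\begin{ass}\label{ass-6}
$\tau_k\sim t_0k^{-2r}$ for some $t_0>0$ and $r>1/2$, and $\|f_0\|\le\rho$ for a given $\rho>0$.
\end{ass}

Put $\theta:=1/(2r)$ and $w_0:=t_0^\theta/\{(1+\theta)(1+2\theta)\}$, and define
\[
\Phi_N(\nu):=\rho^2\nu+\frac{\sigma^2w_0}{N}\nu^{-\theta},\qquad
\nu_N:=\Big(\frac{\theta\sigma^2w_0}{N\rho^2}\Big)^{\frac1{1+\theta}} .
\]
The function $\Phi_N$ is smallest at $\nu_N$. Its minimum is Pinsker's bound for $N$ observations,
\[
\mathcal P_N:=\Phi_N(\nu_N)=\big((2r+1)t_0\rho^2\big)^{\frac1{2r+1}}\Big(\frac{r\sigma^2}{(r+1)N}\Big)^{\frac{2r}{2r+1}} .
\]

We now construct the optimal estimator. Let $\nu:=\max\{\nu_N,\eta\}$ and $\gamma:=1/\log N$. Let $\phi(t):=t^{-1}(1-\sqrt{\nu/t})_+$ with $\phi(0):=0$, and let $\Pi$ be the spectral projection of $\hT$ for the interval $(\gamma\nu,\infty)$. Put
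\[
\tilde f_1:=\phi(\hT)b,\qquad \tilde f_2:=\hT^{-1}\Pi b .
\]
The first is Pinsker's filter for $\hT$. The second applies no shrinkage on the range of $\Pi$. We give weight to the second in the directions where the covariates have removed information:
\begin{equation}\label{est}
\tilde f\in\mathop{\arg\min}_{\|f\|\le\rho}\Big\{\|\hT^{1/2}(f-\tilde f_1)\|^2+\|\hV^{1/2}(f-\tilde f_2)\|^2\Big\}.
\end{equation}
This is a finite-dimensional convex problem, and we take the solution of smallest norm. It does not require knowledge of the eigenfunctions of $T$.

\begin{theorem}\label{thm-2}
In either setting, let Assumption \ref{ass-6} hold, and let $N\to\infty$ and $\eta\to0$. Then
\[
\E\Loss(\tilde f)\le(1+o(1))\,\Phi_N(\max\{\nu_N,\eta\}),
\]
uniformly over $\ba_0\in\mathbb R^p$, $\|f_0\|\le\rho$ and all laws allowed in the setting. In Setting I the same bound holds for $\E(\Loss(\tilde f)|\XX)$, with a non-random $o(1)$.
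\end{theorem}

\section{Minimax Lower Bound}\label{sec-4}

We show that Theorem \ref{thm-2} cannot be improved in either setting. Throughout this section, Assumption \ref{ass-6} holds, and $\varepsilon$ is $\mathcal N(0,\sigma^2)$ and independent of the predictors. For a law $\mu$ of $(\bm X,Y)$, let
\[
\mathfrak R_n(\mu):=\inf_{\check f}\ \sup_{\ba_0\in\mathbb R^p,\ \|f_0\|\le\rho}\E\Loss(\check f).
\]
The infimum is over all estimators, including those that know $\mu$.

\begin{theorem}[One observation per covariate]\label{thm-3}
Let $\mu_n$ be any sequence of laws in Setting I. If $n-p\to\infty$, then
\begin{equation}\label{exact1}
\mathfrak R_n(\mu_n)\sim\mathcal P_{n-p}.
\end{equation}
If, in addition, $D_X$ exists and $\Delta_n:=\sigma^2\,\E\Tr(D_X(\XX^T\XX)^{-1})$ is finite, then
\begin{equation}\label{exact2}
\inf_{(\check\ba,\check f)}\ \sup_{\ba_0\in\mathbb R^p,\ \|f_0\|\le\rho}\E\,\mathcal E(\check\ba,\check f)\sim\Delta_n+\mathcal P_{n-p}.
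\end{equation}
If instead $n-p$ stays bounded, then $\mathfrak R_n(\mu_n)$ stays bounded away from zero.
\end{theorem}

The term $\Delta_n$ is the minimax risk of the linear model without the curve \citep{mourtada2022exact}. For centered Gaussian $\bm X$ it equals $\sigma^2p/(n-p-1)$. It does not involve $T$, so the effective dimension has no bearing on how fast $p$ may grow while prediction remains consistent.

Without Assumption \ref{ass-5} the answer changes. Let $\mathcal M_n$ be the set of laws in Setting II with the given $T,s,M$. We assume $M^2\ge\sum_k\tau_k^{1-s}$. This is necessary for $\mathcal M_n$ to be non-empty, because $\E\ip{\xi'}{\varphi_k}^2=\tau_k^{1-s}$. Define the critical dimension
\[
p_n^*:=\frac{n\,\nu_n^{1-s}}{M^2}\asymp n^{\frac{\theta+s}{1+\theta}} .
\]

\begin{theorem}[The exact trade-off]\label{thm-4}
Let $n\to\infty$ and $p=o(n)$, and put $x:=\max\{1,(p/p_n^*)^{1/(1-s)}\}$. Then
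\begin{equation}\label{exact3}
\sup_{\mu\in\mathcal M_n}\mathfrak R_n(\mu)\ \sim\ \min_{\nu\ge(M^2p/n)^{1/(1-s)}}\Phi_n(\nu)\ =\ \mathcal P_n\cdot\frac{\theta x+x^{-\theta}}{1+\theta}.
\end{equation}
The estimator \eqref{est} attains this bound without knowing $\mu$. If instead $\liminf p/n>0$, the left side of \eqref{exact3} stays bounded away from zero.
\end{theorem}

So the covariates have no first-order cost exactly when $\limsup p/p_n^*\le1$. For $s=0$, the critical dimension is asymptotic to a constant multiple of the effective dimension $D(\nu_n)$. For curves with $\|Y\|\le M$ and the aligned operators described after Assumption \ref{ass-5}, it has order $n^{(2r_K+1)/(2r_K+2r_C+1)}$. When $p/p_n^*\to\infty$, the risk is asymptotic to $\rho^2(M^2p/n)^{1/(1-s)}$. This does not depend on $\sigma$, so it is a different effect from the usual variance $\sigma^2p/n$.

\begin{rem}
The least favorable law has $\E(\bm X|Y)=0$ as well as $\E(Y|\bm X)=0$. Its covariates are almost supported on a subgroup of about $p$ subjects, as happens with interactions involving a rare category. Accordingly, its $D_X$ is a small multiple of the identity.

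High leverage is needed for a loss in the rate. Suppose $\max_ih_i\le\bar h$ for a fixed $\bar h<1$. Then $\hV\preceq\bar h\,\Xi^*\Xi/n$. Apply Lemma \ref{lem-1} with $\gamma=(1-\bar h)/4$, once with the covariates and once without them. This gives $\hT+\lambda I\succeq\frac12(1-\bar h)(T+\lambda I)$, and the proof of Theorem \ref{thm-1} goes through with no floor.
\end{rem}

\begin{rem}
Assumption \ref{ass-4} cannot be weakened to zero correlation, even for $p=1$. Take a curve with $\ip\xi{\varphi_1}\ne0$ almost surely, and let $X=W\ip\xi{\varphi_1}$, where $W$ is independent of $Y$, $\E W=0$ and $\Pb(W=1)=1-n^{-2}$. When all $W_i=1$, the two parameters $(\alpha_0,f_0)=\pm(-\rho,\rho\varphi_1)$ produce the same data. Hence $\mathfrak R_n\ge\rho^2\tau_1(1-1/n)$.
\end{rem}

\section{Proof of theorems and key Lemmas}\label{sec-5}

\subsection{Proof of Theorem \ref{thm-1} and Corollary \ref{cor-2}}

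By Lemma \ref{lem-1}, the event \eqref{good} with $\gamma=(1-s)/2$ has probability at least $1-\delta_1$. On it, \eqref{dom} gives
\[
\tfrac{1-s}2(T+\lambda I)\preceq\hT+2(1-s)\lambda I\preceq2(\hT+\lambda I),
\]
so that $\op{(T+\lambda I)^{1/2}(\hT+\lambda I)^{-1/2}}^2\le4/(1-s)$. By \eqref{pls}, $\hat f_n-f_0=(\hT+\lambda I)^{-1}(g-\lambda f_0)$. Hence
\[
\|(T+\lambda I)^{1/2}(\hat f_n-f_0)\|\le2\|f_0\|\sqrt{\frac\lambda{1-s}}+\frac4{1-s}\|(T+\lambda I)^{-1/2}g\| .
\]
By \eqref{basic}, $\E\|(T+\lambda I)^{-1/2}g\|^2\le\sigma^2D(\lambda)/N$. Markov's inequality completes the proof of the theorem.

For Corollary \ref{cor-2}, \eqref{pls} gives
\[
e_n^{-1}\bm v^T(\hat\ba_n-\ba_0)=\bm a^T\bm\varepsilon-\ip{\Xi^*\bm a}{\hat f_n-f_0}.
\]
Since $\bm a$ is a unit vector determined by $\XX$, the element $\Xi^*\bm a=\sum_ia_i\xi_i$ is centered with covariance $T$. Thus $\E\|(T+\lambda I)^{-1/2}\Xi^*\bm a\|^2=D(\lambda)$. Theorem \ref{thm-1} gives $\|(T+\lambda I)^{1/2}(\hat f_n-f_0)\|=O_p(\sqrt\lambda)$, and the expansion follows from the Cauchy--Schwarz inequality. Moreover, $\lambda D(\lambda)\le\sum_k\min(\lambda,\tau_k)\to0$ because $\Tr T<\infty$. Finally, $\bm a^T\bm\varepsilon$ is exactly normal in the Gaussian case, and in the other case Lindeberg's theorem applies conditionally on $\XX$. \hfill$\square$

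\subsection{Proof of Theorem \ref{thm-2}}

Apply Lemma \ref{lem-1} with $\lambda=\nu$, $\gamma=1/\log N$ and $\delta=N^{-2}$. Its conditions hold for large $N$, because $\nu\to0$ and $N\nu\ge N\nu_N\asymp N^{\theta/(1+\theta)}$. We always have $\Loss(\tilde f)\le4\tau_1\rho^2$, so the complement of \eqref{good} contributes $O(N^{-2})$ to the risk. The event \eqref{good} depends only on the predictors, and we work on it from now on.

The image of the ball $\{\|f\|\le\rho\}$ under $f\mapsto(\hT^{1/2}f,\hV^{1/2}f)$ is compact and convex, and it contains the image of $f_0$. The image of $\tilde f$ is the projection of $(\hT^{1/2}\tilde f_1,\hV^{1/2}\tilde f_2)$ onto this set. Projections are contractions, and \eqref{good} gives $(1-\gamma)T\preceq\hT+\hV+\gamma\nu I$. Therefore
\begin{equation}\label{split}
(1-\gamma)\Loss(\tilde f)\le\|\hT^{1/2}(\tilde f_1-f_0)\|^2+\|\hV^{1/2}(\tilde f_2-f_0)\|^2+4\gamma\nu\rho^2=:I_1+I_2+4\gamma\nu\rho^2 .
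\end{equation}
Write $f_0^\perp:=(I-\Pi)f_0$, so that $\ip{f_0^\perp}{\hT f_0^\perp}\le\gamma\nu\|f_0^\perp\|^2$. Put $W(\nu):=\sum_k(1-\sqrt{\nu/\tau_k})_+^2$.

\emph{The term $I_1$.} Since $t(1-t\phi(t))^2=\min(t,\nu)$, the squared bias is at most $\nu\|\Pi f_0\|^2+\gamma\nu\|f_0^\perp\|^2$. By \eqref{basic}, the variance is at most $\frac{\sigma^2}N\sum_k(1-\sqrt{\nu/\hat\tau_k})_+^2$, where $\hat\tau_1\ge\hat\tau_2\ge\cdots$ are the positive eigenvalues of $\hT$. By \eqref{good} and the min--max principle, $\hat\tau_k\le(1+\gamma)\tau_k+\gamma\nu$. So $\hat\tau_k>\nu$ implies $(1-\gamma)\hat\tau_k\le(1+\gamma)\tau_k$, and
\[
\E_*I_1\le\nu\|\Pi f_0\|^2+\gamma\nu\|f_0^\perp\|^2+\frac{\sigma^2}NW\Big(\frac{1-\gamma}{1+\gamma}\,\nu\Big).
\]

\emph{The term $I_2$.} We have $\tilde f_2-f_0=-f_0^\perp+\hT^{-1}\Pi g$. Use \eqref{basic}, and then \eqref{trace} with $B=f_0^\perp\otimes f_0^\perp$ and with $B=\hT^{-1}\Pi$:
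\[
\E_*I_2\le\ip{f_0^\perp}{\hV f_0^\perp}+\frac{\sigma^2}N\Tr(\hV\hT^{-1}\Pi)
\le(1+3c_\gamma\gamma)\nu\|f_0^\perp\|^2+\frac{\sigma^2}N\Big(3c_\gamma+\frac1\gamma\Big).
\]

The leading biases of $I_1$ and $I_2$ come from orthogonal parts of $f_0$, so together they contribute $\nu\rho^2$ only once. From \eqref{split},
\[
(1-\gamma)\E_*\Loss(\tilde f)\le\big(1+(5+3c_\gamma)\gamma\big)\nu\rho^2+\frac{\sigma^2}N\Big\{W\Big(\frac{1-\gamma}{1+\gamma}\,\nu\Big)+3c_\gamma+\log N\Big\}.
\]
Here $\gamma\to0$, $c_\gamma$ is bounded, and $N^{-1}\log N=o(\nu_N)$. By Lemma \ref{lem-sum}, the right side is $(1+o(1))\Phi_N(\nu)$. In Setting I every step holds conditionally on $\XX$. \hfill$\square$

\subsection{Proof of Theorems \ref{thm-3} and \ref{thm-4}}

The upper bounds in \eqref{exact1} and \eqref{exact3} follow from Theorem \ref{thm-2}. The equality in \eqref{exact3} holds because $\Phi_n$ is convex, $\max\{\nu_n,\eta\}=x\nu_n$, and $\Phi_n(x\nu_n)=\rho^2\nu_n(x+x^{-\theta}/\theta)$.

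For the lower bounds we may assume that $\|\check f\|\le\rho$. Indeed, projecting $T^{1/2}\check f$ onto the compact convex set $\{T^{1/2}f:\|f\|\le\rho\}$ does not increase the loss.

\medskip\noindent\emph{Step 1: the prior.}
Fix $\epsilon\in(0,1)$ and let $\nu=\max\{\nu_N,\eta\}$. Put
\[
y_k:=\sqrt{\nu/\tau_k},\qquad v_k:=\frac{\sigma^2}{N\nu}\,y_k(1-y_k)_+,\qquad \bar v:=\sum_kv_k .
\]
By Lemma \ref{lem-sum}, $\bar v\sim\rho^2(\nu_N/\nu)^{1+\theta}\le\rho^2$. Let the $G_k$ be standard normal, let $\chi$ be a random sign, and let $\ba_0$ be $\mathcal N(0,tI_p)$, all independent. Put
\[
f_0:=\sum_k\sqrt{(1-\epsilon)v_k}\,G_k\varphi_k+a\chi\varphi_j .
\]
If $\eta\le\nu_N$, take $a=0$. If $\eta>\nu_N$, take $a^2=(1-\epsilon)(\rho^2-\bar v)_+$, and let $j$ be the first index with $\tau_j\le(1-\epsilon)\eta$. In this case $v_j=0$. Also $\tau_j\sim(1-\epsilon)\nu$, because $\eta\to0$ and $\tau_{k+1}/\tau_k\to1$.

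We have $\E\|f_0\|^2\le(1-\epsilon+o(1))\rho^2$ and $\max_kv_k\le\sigma^2/(N\nu_N)=O(N^{-\theta/(1+\theta)})$. Lemma 1 of \cite{laurent2000adaptive} states that, for $z>0$,
\[
\Pb\Big(\sum_kv_k(G_k^2-1)\ge2\big(z\textstyle\sum_kv_k^2\big)^{1/2}+2z\max_kv_k\Big)\le e^{-z}.
\]
Taking $z=4\log N$ shows that $\Pb(\|f_0\|>\rho)\le N^{-4}$ for large $N$. On the event $\|f_0\|>\rho$ we have $\Loss(\check f)\le4\tau_1\|f_0\|^2$, and $\E\|f_0\|^4=O(1)$. So this event contributes $O(N^{-2})$ to the Bayes risk, uniformly in $t$.

By \eqref{basic}, $\E\|Q\Xi\varphi_k\|^2\le N\tau_k$. For $y_k<1$, a direct computation gives
\[
\frac{\tau_k}{v_k^{-1}+N\tau_k/\sigma^2}=\frac{\sigma^2}N(1-y_k)=\nu v_k+\frac{\sigma^2}N(1-y_k)^2 .
\]
Let $t\to\infty$ and apply Lemma \ref{lem-bayes} to each coordinate. For every law $\mu$ in the setting,
\begin{equation}\label{lower}
\mathfrak R_n(\mu)\ge(1-\epsilon)\Big(\nu\bar v+\frac{\sigma^2}NW(\nu)\Big)+\tau_ja^2\,\E\Big(1-\frac{a\|Q\Xi\varphi_j\|}\sigma\Big)_+-O(N^{-2}).
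\end{equation}
If $\eta\le\nu_N$, then $\bar v\to\rho^2$, and the right side is $(1-\epsilon+o(1))\mathcal P_N$. Since $\epsilon$ is arbitrary, this proves \eqref{exact1}. It also proves \eqref{exact3} for $p\le p_n^*$, as $\mathcal M_n$ is non-empty by the next step.

\medskip\noindent\emph{Step 2: a law that hides one eigenfunction.}
Let $j\ge1$ be any index. Put $\pi_k:=\tau_k^{1-s}/M^2$, so that $\sum_k\pi_k\le1$. Let $J$ equal $k\ge1$ with probability $\pi_k$, and $0$ otherwise. Take a random sign $\chi'$ and a vector $\bm G$ with law $\mathcal N(0,I_p)$, independent of each other and of $J$. For $\vartheta\in(0,1]$, put
\[
\xi:=\chi'M\tau_J^{s/2}\varphi_J\quad(\xi:=0\text{ if }J=0),\qquad
\bm X:=\big(1_{\{J=j\}}+\vartheta1_{\{J\ne j\}}\big)\bm G .
\]
This $\xi$ equals $L_K^{1/2}Y$ for the curve $Y=\chi'M\tau_J^{s/2-1}L_CL_K^{1/2}\varphi_J$. The functions $u_k:=\tau_k^{-1/2}L_C^{1/2}L_K^{1/2}\varphi_k$ are orthonormal, so $\E\|Y\|^2=\sum_k\|L_C^{1/2}u_k\|^2\le\Tr L_C<\infty$. By construction, $\E(\xi\otimes\xi)=T$ and Assumption \ref{ass-2} holds. Assumption \ref{ass-1} holds because $\bm X$ has a density, and Assumption \ref{ass-4} holds because of the sign $\chi'$. So this law belongs to $\mathcal M_n$.

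The vector $\Xi\varphi_j$ is supported on the set $A:=\{i:J_i=j\}$. Suppose that $|A|\le p$. Then the vectors $\bm G_i$, $i\in A$, are almost surely linearly independent. So there is an $\ba^*$, not depending on $\vartheta$, with $\bm G_i^T\ba^*=\ip{\xi_i}{\varphi_j}$ for all $i\in A$. It follows that
\[
\|Q\Xi\varphi_j\|^2\le\|\Xi\varphi_j-\XX\ba^*\|^2=\vartheta^2\sum_{i\notin A}(\bm G_i^T\ba^*)^2\longrightarrow0\qquad(\vartheta\to0).
\]
By dominated convergence, we can choose $\vartheta=\vartheta_n>0$ such that
\begin{equation}\label{hide}
\E\big(1-\rho\|Q\Xi\varphi_j\|/\sigma\big)_+\ge\Pb(|A|\le p)-1/n .
\end{equation}

\medskip\noindent\emph{Step 3: the case $p>p_n^*$.}
Now $N=n$ and $\nu=\eta$. Use the law of Step 2 with the index $j$ of Step 1. The variable $|A|$ is binomial with mean $n\pi_j\le(1-\epsilon)^{1-s}p$, and $p>p_n^*\to\infty$. Chebyshev's inequality gives $\Pb(|A|\le p)\to1$. By \eqref{lower}, \eqref{hide} and $a\le\rho$,
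\[
\mathfrak R_n(\mu)\ge\big((1-\epsilon)^2-o(1)\big)\Big(\nu\bar v+\frac{\sigma^2}nW(\nu)+\nu(\rho^2-\bar v)_+\Big)\ge\big((1-\epsilon)^2-o(1)\big)\Phi_n(\eta).
\]
A general sequence splits into subsequences with $p\le p_n^*$ and with $p>p_n^*$, so \eqref{exact3} is proved.

\medskip\noindent\emph{Step 4: the two inconsistency statements.}
For any $j$ and any $0<a\le\rho$, the prior $f_0=a\chi\varphi_j$ and Lemma \ref{lem-bayes} give
\[
\mathfrak R_n(\mu)\ge\tau_ja^2\,\E(1-a\|Q\Xi\varphi_j\|/\sigma)_+ .
\]
In Setting I with $n-p$ bounded, take $j=1$ and a small fixed $a$, and use $\E\|Q\Xi\varphi_1\|\le\sqrt{(n-p)\tau_1}$. If $\liminf p/n>0$, take $a=\rho$ and a fixed $j$ with $\pi_j<\liminf p/n$, and use \eqref{hide}.

\medskip\noindent\emph{Step 5: proof of \eqref{exact2}.}
For the lower bound, use the prior of Step 1. The maximal risk is at least the Bayes expectation of $\mathcal E(\check\ba,\check f)1_{\{\|f_0\|\le\rho\}}$. Step 1 shows that, as $t\to\infty$, the slope part is at least $(1-\epsilon-o(1))\mathcal P_{n-p}$. Given the data and $f_0$, the vector $\ba_0$ has covariance $(t^{-1}I+\sigma^{-2}\XX^T\XX)^{-1}$. So the Euclidean part is at least
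\[
\Pb(\|f_0\|\le\rho)\ \E\Tr\big(D_X(t^{-1}I+\sigma^{-2}\XX^T\XX)^{-1}\big),
\]
which increases to $(1-o(1))\Delta_n$ as $t\to\infty$.

For the upper bound, let $\tilde\ba:=(\XX^T\XX)^{-1}\XX^T(\bm Z-\Xi\tilde f)$, $u:=\tilde f-f_0$ and $B:=D_X^{1/2}(\XX^T\XX)^{-1}\XX^T$. Then
\[
D_X^{1/2}(\tilde\ba-\ba_0)=B\bm\varepsilon-B\Xi u,\qquad \E\|B\bm\varepsilon\|^2=\sigma^2\,\E\Tr(BB^T)=\Delta_n .
\]
Let $\bm a$ be a unit vector determined by $\XX$, and put $\psi:=\Xi^*\bm a$. Given $\XX$, the element $\psi$ has covariance $T$, and expanding the fourth power shows that $\E(\|\psi\|^4|\XX)\le3R^4$. Let $\Pi_k$ be the projection onto the span of $\varphi_1,\dots,\varphi_k$. Since $\|u\|\le2\rho$,
\[
\ip\psi u^2\le2\|\psi\|^2\|\Pi_ku\|^2+8\rho^2\|(I-\Pi_k)\psi\|^2,\qquad\|\Pi_ku\|^4\le4\rho^2\Loss(\tilde f)/\tau_k .
\]
By the Cauchy--Schwarz inequality,
\[
\E(\ip\psi u^2|\XX)\le7R^2\rho\,\big(\E(\Loss(\tilde f)|\XX)/\tau_k\big)^{1/2}+8\rho^2\sum_{l>k}\tau_l .
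\]
By Theorem \ref{thm-2}, the right side is bounded by a non-random $o(1)$ if $k\to\infty$ slowly enough. Applying this to the normalized rows of $B$ gives $\E\|B\Xi u\|^2=o(\Delta_n)$. Hence the Euclidean part of the risk is at most $(1+o(1))\Delta_n$, and Theorem \ref{thm-2} bounds the slope part. \hfill$\square$

\subsection{Proofs of the key Lemmas}\label{sec-lem}

\subsubsection{Proof of Lemma \ref{lem-1}}

Put $\zeta_i:=N^{-1/2}(T+\lambda I)^{-1/2}\xi_i$, $L:=R^2/(N\lambda)$ and $d:=R^2/\lambda\ge1$. Then $\|\zeta_i\|^2\le L\le1$. Let $w_i:=Q_{ii}$ in Setting I and $w_i:=1$ in Setting II. In both cases,
\begin{equation}\label{weights}
\sum_jQ_{ij}^2=Q_{ii}\le w_i\le1,\qquad\sum_iw_i=N .
\end{equation}
Define
\[
U:=\sum_iw_i\,\zeta_i\otimes\zeta_i,\qquad F:=\sum_{i\ne j}Q_{ij}\,\zeta_i\otimes\zeta_j,\qquad\Sigma:=(T+\lambda I)^{-1}T .
\]
The event \eqref{good} is $\{\op{U-\Sigma+F}\le\gamma\}$. Note that $\Tr U\le d$, and that
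\[
\Theta:=1+\op{U-\Sigma}\ge\max\{1,\op U\}.
\]
For an integer $q\ge1$, put $m_1:=(\E\|U-\Sigma\|_{2q}^{2q})^{1/(2q)}$ and $m_2:=(\E\|F\|_{2q}^{2q})^{1/(2q)}$. Both are finite, and $\E\Theta^q\le(1+m_1)^q$. In Setting I, all expectations in this proof may be read conditionally on $\XX$.

\medskip\noindent\emph{The diagonal part.}
The operator $U$ is a sum of independent terms and has mean $\Sigma$. This holds conditionally on $\XX$ in Setting I, and unconditionally in Setting II. The squares of the terms sum to at most $LU$. Symmetrization and Lemma \ref{lem-nck} give
\begin{equation}\label{m1}
m_1^{2q}\le2^{2q}q^q\,\E\Tr\big[(LU)^q\big]\le(4qL)^q\,d\,(1+m_1)^q .
\end{equation}

\medskip\noindent\emph{The off-diagonal part.}
Condition on $\XX$, and put $A_{ij}:=Q_{ij}\zeta_i\otimes\zeta_j$. The operator $F$ is four times the average, over all subsets $S$ of $\{1,\dots,n\}$, of $\sum_{i\in S,j\notin S}A_{ij}$. For fixed $S$, this sum is bilinear in two independent families of independent centered vectors. Symmetrize one family and then the other. This costs a factor $4$ in the norm and replaces the sum by
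\[
F_S:=\sum_{i\in S,\,j\notin S}\chi_i\chi_jA_{ij},
\]
where the $\chi_i$ are independent random signs.

Now fix the $\zeta_i$ as well. Apply Lemma \ref{lem-nck} to the signs in $S$, and then to the remaining signs. This gives
\[
\E_\chi\|F_S\|_{2q}^{2q}\le q^{2q}\sum_{l=1}^4\|B_l\|_{2q}^{2q}.
\]
Here $B_1$ lists the blocks $A_{ij}$, $i\in S$, $j\notin S$, in one row, and $B_2$ lists them in one column. The operator $B_3$ has $A_{ij}$ in block position $(i,j)$, and $B_4$ has it in position $(j,i)$. By \eqref{weights}, each $B_l$ has squared Hilbert--Schmidt norm at most
\[
\sum_{i,j}Q_{ij}^2\|\zeta_i\|^2\|\zeta_j\|^2\le L\Tr U\le Ld .
\]

We claim that $\op{B_l}^2\le L\Theta$ for each $l$. For $B_1$ and $B_2$, \eqref{weights} gives $\sum A_{ij}A_{ij}^*\preceq LU$ and $\sum A_{ij}^*A_{ij}\preceq LU$. For the other two, take families of functions with $\sum\|x_k\|^2=\sum\|z_k\|^2=1$. Every submatrix of $Q$ has norm at most one, so the bilinear form of $B_3$ satisfies
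\[
\Big|\sum_{i,j}Q_{ij}\ip{x_i}{\zeta_i}\ip{\zeta_j}{z_j}\Big|\le L\le\sqrt{L\Theta}.
\]
For $B_4$, discard the indices $i$ with $w_i=0$, for which all $Q_{ij}$ vanish. The Cauchy--Schwarz inequality and \eqref{weights} then give
\[
\Big|\sum_{i,j}Q_{ij}\ip{x_j}{\zeta_i}\ip{\zeta_j}{z_i}\Big|^2
\le\Big(\sum_{i,j}w_i\ip{x_j}{\zeta_i}^2\Big)\Big(L\sum_{i,j}\frac{Q_{ij}^2}{w_i}\|z_i\|^2\Big)\le\op U\,L .
\]
This proves the claim. Hence $\|B_l\|_{2q}^{2q}\le(L\Theta)^{q-1}Ld\le d(L\Theta)^q$. Averaging over $S$ by Jensen's inequality and taking expectations,
\begin{equation}\label{m2}
m_2^{2q}\le4d\,(16q)^{2q}L^q(1+m_1)^q .
\end{equation}

\medskip\noindent\emph{The choice of $q$.}
Take $q:=\lceil\frac12\log(4d/\delta)\rceil\le\log(4d/\delta)$. Then $(4d)^{1/(2q)}\le e\,\delta^{1/(2q)}$, and $q\sqrt L\le\gamma/60$ by \eqref{size}. Inequality \eqref{m1} gives $m_1\le(e/30)\sqrt{1+m_1}$, and so $m_1\le0.1$. Now \eqref{m1} and \eqref{m2} yield
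\[
m_1+m_2\le\frac{18e\sqrt{1.1}}{60}\,\gamma\,\delta^{1/(2q)}\le\gamma\,\delta^{1/(2q)} .
\]
By Markov's inequality, $\Pb(\op{U-\Sigma+F}>\gamma)\le\delta$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem-2}}

We can write $\hV=T^{s/2}V_0T^{s/2}$ with $V_0\succeq0$ and $\Tr V_0\le\eta^{1-s}\le\lambda^{1-s}$. In Setting I take $V_0=0$. In Setting II take $V_0=n^{-1}\sum_ih_i\,\xi_i'\otimes\xi_i'$, and use $\sum_ih_i=p$. The weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{amgm}
\hV\preceq\lambda^{1-s}T^s\preceq sT+(1-s)\lambda I .
\end{equation}
By \eqref{good}, $(1-\gamma)T\preceq\hT+\hV+\gamma\lambda I$. Inserting \eqref{amgm} proves \eqref{dom}.

Multiplying \eqref{dom} by $c_\gamma$ gives $sT\preceq c_\gamma\hT+(s+2c_\gamma\gamma)\lambda I$. With \eqref{amgm}, this shows that
\[
\lambda^{1-s}T^s\preceq c_\gamma\hT+(1+2c_\gamma\gamma)\lambda I .
\]
Finally,
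\[
\Tr(\hV B)\le\Tr(V_0)\,\op{T^{s/2}BT^{s/2}}\le\op{B^{1/2}\lambda^{1-s}T^sB^{1/2}},
\]
and \eqref{trace} follows. \hfill$\square$

\section{The auxiliary lemmas and results}\label{sec-6}

\subsection{The non-commutative Khintchine inequality}

\begin{lemma}\label{lem-nck}
Let $A_1,\dots,A_k$ be matrices of the same size, let $\chi_1,\dots,\chi_k$ be independent random signs, and let $q\ge1$ be an integer. Then
\[
\E\Big\|\sum_i\chi_iA_i\Big\|_{2q}^{2q}\le q^q\max\Big\{\Tr\Big[\Big(\sum_iA_iA_i^*\Big)^q\Big],\ \Tr\Big[\Big(\sum_iA_i^*A_i\Big)^q\Big]\Big\}.
\]
\end{lemma}
\begin{proof}
See \cite{buchholz2001operator,buchholz2005optimal}, where the constant is $(2q-1)!!\le q^q$.
\end{proof}

The two traces are the values of $\|\cdot\|_{2q}^{2q}$ on the block row and the block column formed from the $A_i$. In our applications all operators act on the span of $\zeta_1,\dots,\zeta_n$, so the matrix version suffices.

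\subsection{Two spectral sums}

\begin{lemma}\label{lem-sum}
Under Assumption \ref{ass-6}, let $y_k=\sqrt{\nu/\tau_k}$. As $\nu\to0$,
\[
W(\nu)=\sum_k(1-y_k)_+^2\sim w_0\nu^{-\theta},\qquad\sum_ky_k(1-y_k)_+\sim\theta w_0\nu^{-\theta}.
\]
\end{lemma}
\begin{proof}
Put $k_\nu:=(t_0/\nu)^\theta$. Then $y_{\lceil k_\nu z\rceil}\to z^r$ for each $z>0$, and the summands vanish for $k\ge2k_\nu$ when $\nu$ is small. By dominated convergence, the two sums divided by $k_\nu$ converge to
\[
\int_0^1(1-z^r)^2\,\mathrm dz=\frac1{(1+\theta)(1+2\theta)}\quad\text{and}\quad\int_0^1z^r(1-z^r)\,\mathrm dz=\frac\theta{(1+\theta)(1+2\theta)}.\qedhere
\]
\end{proof}

\subsection{The Bayes risk of one coordinate}

\begin{lemma}\label{lem-bayes}
Let the noise be as in Section \ref{sec-4}. Let $f_0=\sum_kf_{0k}\varphi_k$ have finitely many non-zero coordinates, and let $\ba_0$ be $\mathcal N(0,tI_p)$. Suppose that $\ba_0$ and the $f_{0k}$ are independent of each other and of the predictors and the noise. Let $\varrho_k(t)$ be the smallest mean squared error of an estimator of $f_{0k}$. Then
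\[
\liminf_{t\to\infty}\varrho_k(t)\ge
\begin{cases}
\big(v^{-1}+\sigma^{-2}\E\|Q\Xi\varphi_k\|^2\big)^{-1}&\text{if $f_{0k}$ is }\mathcal N(0,v),\ v>0,\\[2pt]
a^2\,\E\big(1-a\|Q\Xi\varphi_k\|/\sigma\big)_+&\text{if $f_{0k}$ is uniform on }\{-a,a\}.
\end{cases}
\]
\end{lemma}
\begin{proof}
Revealing the other coordinates of $f_0$ can only lower the error. After subtracting their contribution, and given the predictors and $f_{0k}$, the response vector is Gaussian with mean $f_{0k}\Xi\varphi_k$ and covariance $\sigma^2I+t\XX\XX^T$. Put
\[
\mathcal I_t:=(\Xi\varphi_k)^T(\sigma^2I+t\XX\XX^T)^{-1}\Xi\varphi_k .
\]
As $t\to\infty$, $\mathcal I_t$ decreases to $\sigma^{-2}\|Q\Xi\varphi_k\|^2$.

In the Gaussian case the posterior variance is $(v^{-1}+\mathcal I_t)^{-1}$. The claim follows from monotone convergence and Jensen's inequality.

In the two-point case the two conditional laws have Kullback--Leibler divergence $2a^2\mathcal I_t$, so their total variation distance is at most $a\sqrt{\mathcal I_t}$. Since $(z-a)^2+(z+a)^2\ge2a^2$ for every real $z$, the conditional Bayes risk is at least $a^2(1-a\sqrt{\mathcal I_t})_+$. Monotone convergence completes the proof.
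\end{proof}

\section{Conclusions and Future Studies}\label{sec-7}

When the first two conditional moments of the curve do not depend on the covariates, $p$ covariates cost the slope function exactly $p$ observations to first order. When only the conditional mean is controlled, the covariates can absorb all the observations that carry one eigenfunction. The worst-case risk then has a phase transition at $p_n^*$, described exactly by \eqref{exact3}.

Three questions remain. The estimator \eqref{est} is tuned with the constants $t_0,r,\rho,\sigma,s,M$, and an adaptive version with the same risk would be useful. In Setting II with $p$ proportional to $n$, we have determined only the order of the risk. Finally, we do not know whether the squared logarithm in \eqref{size} can be replaced by a single logarithm.

\end{document}
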